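# Exact dual projected gradient descent for multi-parametric quadratic programs at a depth that depends only on the dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **Teichrib, König, and Schulze Darup showed that dual projected gradient descent with parameter-dependent step sizes solves a multi-parametric quadratic program (mpQP) exactly in the interior of each critical region. Their schedule needs a warm-up whose length is unbounded, even with one decision variable. We show that other positive scalar step sizes reach an exact optimizer for every feasible parameter, in a number of iterations that depends only on the number $l$ of variables and the number $q$ of constraints. For generic two-sided constraints, $q(l-1)^2+5l+3$ iterations suffice. For an arbitrary mpQP whose optimizer is bounded on the parameters of interest, $l+4$ iterations suffice once $l+1$ fixed, inactive constraints are appended. The bounds do not involve conditioning, strict complementarity, or constraint qualifications. With $l+1$ further iterations, the step sizes can be taken piecewise constant on compact subsets of the regions' interiors. In general, no finite family of schedules covers all parameters.**

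## I. Introduction

Linear model predictive control (MPC) requires the solution of a quadratic program whose matrices are fixed and whose parameter changes at every sampling instant [2]. One way to save computation is to run a fixed number of first-order iterations with learned step sizes [3]. Teichrib, König, and Schulze Darup [1] studied this idea for dual projected gradient descent (DPGD). For a parameter in the interior of a critical region with active set $\mathcal S$, they proved that some number $i^*$ of standard steps, followed by $|\mathcal S|$ tailored steps, yields the exact optimizer. They do not bound $i^*$, so the depth that such a solver needs is left open.

Without constraints, finite termination with reciprocal eigenvalues as step sizes is classical [4]. Step sizes have also been studied as control inputs, in terms of reachable sets [5], [6] and minimum-time control [7]. With constraints, gradient projection identifies nondegenerate active sets, and it terminates when combined with subspace minimization [8]. Recently, Langlois, Onwunta, and Darbon [9] proved that the gradient flow of a convex quadratic program has finitely many pieces. They also gave a finite algorithm for linear programs and projections, which solves a nonnegative least-squares problem in each step. We know of no earlier bound on exact termination of plain DPGD that depends on the dimensions alone.

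In this paper, we prove two such bounds, keeping the iteration and the zero initialization of [1].

- Theorem 9 treats generic two-sided constraints, as produced by interval bounds on inputs and states. It leaves the problem unchanged and needs $q(l-1)^2+5l+3$ iterations.
- Theorem 11 needs neither two-sidedness nor genericity. It appends $l+1$ inactive constraints and needs $l+4$ iterations.

Both theorems include boundary points of critical regions and non-unique multipliers. The idea is to move away from the solution first. Far away, we can make all relevant multipliers positive, so that the iteration is linear and its gradient can be steered. One long step then lands on an optimizer.

Like the result of [1], these are existence statements in exact arithmetic, and the step sizes depend on the solution. We obtain no bound for arbitrary one-sided constraints when none may be appended.

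The paper is organized as follows. Section II collects background. Section III proves exact termination under an abstract assumption, which Section IV verifies. Section V discusses consequences for learning and gives lower bounds.

### A. Notation

Inequalities, $|u|$, $\operatorname{sign}u$, $u_+:=\max\{u,0\}$, and the product $u\circ v$ are entrywise. We write $(a;b)$ for stacked vectors or matrices and set $[u]:=(u_+;(-u)_+)$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_{\mathcal T}$ is the indicator vector of an index set $\mathcal T$. A *schedule* is a finite sequence of positive step sizes.

## II. Preliminaries and background

### A. Multi-parametric quadratic programs and their duals

We consider
$$\min_{z\in\mathbb R^l}\ \tfrac12 z^\top Hz+x^\top F^\top z\quad\text{s.t.}\quad Gz\le Ex+d, \tag{1}$$
with $H$ positive definite and $G\in\mathbb R^{q\times l}$. Let $\mathcal F$ be the set of parameters for which (1) is feasible, and let $z^*(x)$ be the optimizer. With
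$$M:=GH^{-1}G^\top,\qquad c:=(GH^{-1}F+E)x+d,$$
the dual problem is to minimize $\frac12\mu^\top M\mu+c^\top\mu$ over $\mu\ge0$. Its gradient is $g(\mu):=M\mu+c$. Equivalently,
$$g(\mu)=Ex+d-Gz(\mu),\qquad z(\mu):=-H^{-1}(Fx+G^\top\mu).$$

For $x\in\mathcal F$, let $s:=Ex+d-Gz^*(x)\ge0$. By the KKT conditions, the dual optimizers form the nonempty polyhedron
$$\Omega=\{\nu\ge0 \mid g(\nu)=s,\ s^\top\nu=0\},$$
and $z(\nu)=z^*(x)$ on $\Omega$. In particular, $g(\mu)-s\in\operatorname{range}M$ for every $\mu$. We set $\rho:=\operatorname{rank}M\le l$.

### B. Dual projected gradient descent

The DPGD iteration is
$$\mu^{i+1}=\big(\mu^i-\alpha_i\,g(\mu^i)\big)_+,\qquad \mu^0=0. \tag{2}$$
Points of $\Omega$ are fixed under every positive step, so a successful schedule can be extended arbitrarily. If $c\ge0$, then $\mu^0\in\Omega$ already.

For an index set $\mathcal S$ such that $G_{\mathcal S}$ has full row rank, define $\hat\mu(x)$ by $\hat\mu_{\mathcal S}=-M_{\mathcal S,\mathcal S}^{-1}c_{\mathcal S}$ and $\hat\mu_{\mathcal S^c}=0$. The critical region $\mathcal R_{\mathcal S}$ is given by $\hat\mu_{\mathcal S}\ge0$ and $g_{\mathcal S^c}(\hat\mu)\ge0$. As in [1], $\operatorname{int}(\mathcal R_{\mathcal S})$ is the set on which these inequalities are strict. There, $\Omega=\{\hat\mu(x)\}$.

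The schedule of [1, Thm. 10] consists of $i^*$ steps of size $\alpha_{\rm std}:=1/\lambda_{\max}(M)$, followed by the reciprocals of the eigenvalues of $M_{\mathcal S,\mathcal S}$.

## III. Exact parameter-dependent step sizes

Fix $x\in\mathcal F$. For large iterates, $c$ is negligible and (2) behaves like the *homogeneous iteration*
$$p\mapsto(p-\alpha Mp)_+. \tag{3}$$
Two notions make this precise.

Let $\mathcal A_k$ be the set of all limits of $\mu^k/R$ along sequences of $k$-step schedules and numbers $R\to\infty$. This set is a cone, and it is closed by a diagonal argument.

We call $p\ge0$ *$k$-steerable* for $M$ if there exist a cube $\mathcal B=[-\epsilon,\epsilon]^\rho$, a continuous family of $k$-step schedules indexed by $\theta\in\mathcal B$, and a matrix $L\in\mathbb R^{\rho\times q}$ that is injective on $\operatorname{range}M$, such that the endpoints $p(\theta)$ of (3), started at $p$, satisfy
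$$\|LMp(\theta)-\theta\|_\infty<\epsilon\quad\text{for all }\theta\in\mathcal B. \tag{4}$$

**Assumption 1.** *The set $\mathcal A_i$ contains a $k$-steerable vector.*

The next two lemmas will be used to verify this assumption.

**Lemma 1.**

*(a) If $\mu$ is a $k$-th iterate of (2), then $(-g(\mu))_+\in\mathcal A_{k+1}$.*

*(b) If $p\in\mathcal A_k$ and $\alpha>0$, then $(p-\alpha Mp)_+$ and $(-Mp)_+$ lie in $\mathcal A_{k+1}$.*

*(c) If $c\not\ge0$, then $p:=(-c)_+$ lies in $\mathcal A_1$ and satisfies $Mp\ne0$.*

*Proof.* For (a), divide (2) by the step size and let it tend to infinity. For the first claim in (b), divide (2) by $R$. The second claim follows by dividing by $\alpha\to\infty$, since $\mathcal A_{k+1}$ is a closed cone. In (c), membership follows from (a). For $\nu\in\Omega$, we have $0\le p^\top s=p^\top M\nu-\|p\|_2^2$, so $Mp\neq0$. ∎

**Lemma 2.** *Let the positive eigenvalues $\lambda_1>\dots>\lambda_\rho$ of $M$ be simple, with eigenvectors $v_j$. Suppose that $p\ge0$ satisfies*
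$$v_j^\top p\ne0\quad\text{and}\quad\prod_{t\le j}(I-M/\lambda_t)\,p>0\qquad\text{for } j=1,\dots,\rho. \tag{5}$$
*Then $p$ is $\rho$-steerable.*

*Proof.* Use the step sizes $(1-\theta_j)/\lambda_j$ for $j=1,\dots,\rho$. For small $\epsilon$, the positivity in (5) persists, so the projection in (3) is inactive. Hence
$$v_j^\top Mp(\theta)=\lambda_j(v_j^\top p)\prod_{t}\big(1-(1-\theta_t)\lambda_j/\lambda_t\big)=\gamma_j\theta_j\,(1+O(\epsilon)),$$
where $\gamma_j:=\lambda_j(v_j^\top p)\prod_{t\ne j}(1-\lambda_j/\lambda_t)\ne0$. The matrix $L$ with rows $v_j^\top/\gamma_j$ satisfies (4) for small $\epsilon$. ∎

We now construct the last step. It is related to the fact that a long proximal step solves a linear program exactly [10]. We use Kakutani's theorem [11]: if a map with closed graph assigns to each point of a nonempty compact convex set in $\mathbb R^\rho$ a nonempty convex subset of that set, then some point lies in its own image.

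**Lemma 3.** *Let $\mu:\mathcal B\to\mathbb R^q$ be continuous, let $L$ be injective on $\operatorname{range}M$, and suppose that*
$$\|L\big(g(\mu(\theta))-s\big)-\theta\|_\infty<\epsilon\quad\text{for all }\theta\in\mathcal B. \tag{6}$$
*Then there are $\theta\in\mathcal B$ and $\alpha>0$ with $\big(\mu(\theta)-\alpha g(\mu(\theta))\big)_+\in\Omega$.*

*Proof.* Let $\nu(\theta)$ be the Euclidean projection of $\mu(\theta)$ onto $\Omega$. It is continuous in $\theta$. The optimality conditions for this projection give
$$\mu(\theta)-\nu(\theta)=M\eta+ts-\xi,\qquad \xi\ge0,\quad \xi^\top\nu(\theta)=0.$$
By Carathéodory's theorem, the representation can be chosen to use linearly independent generators of the normal cone. There are finitely many such choices, and the left-hand side is bounded on $\mathcal B$. We may therefore assume $\|\eta\|_2\le C$ and $|t|\le C$, with $C$ independent of $\theta$.

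For $\alpha>C$, the vector $\xi+(\alpha-t)s$ is nonnegative and orthogonal to $\nu(\theta)$. Thus the set
$$\mathcal N(\theta):=\big\{\eta \;\big|\; \|\eta\|_2\le C,\ (\mu(\theta)-M\eta-\alpha s)_+=\nu(\theta)\big\}$$
is nonempty. It is convex, because the preimage of a point under $(\cdot)_+$ is convex, and $\mathcal N$ has a closed graph.

By (6) and compactness, for large $\alpha$ the map
$$\theta\mapsto\theta-L\big(g(\mu(\theta))-s\big)+\alpha^{-1}LM\mathcal N(\theta)$$
has values in $\mathcal B$. Kakutani's theorem yields $\theta$ and $\eta\in\mathcal N(\theta)$ with
$$L\big(g(\mu(\theta))-s-M\eta/\alpha\big)=0.$$
The argument of $L$ lies in $\operatorname{range}M$, so $\alpha g(\mu(\theta))=\alpha s+M\eta$. The step of size $\alpha$ therefore ends at $\nu(\theta)$. ∎

**Theorem 4.** *Let Assumption 1 hold. Then some schedule yields $\mu^{i+k+1}\in\Omega$.*

*Proof.* Let $p\in\mathcal A_i$ be $k$-steerable, and take iterates with $\mu^i/R\to p$. Continue (2) with the schedule indexed by $\theta$, and call the result $\mu(\theta)$. Dividing (2) by $R$ shows that $\mu(\theta)/R\to p(\theta)$ uniformly on $\mathcal B$. Hence $(L/R)\big(g(\mu(\theta))-s\big)\to LMp(\theta)$ uniformly. For large $R$, (4) gives (6) with $L/R$ in place of $L$, and Lemma 3 applies. ∎

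## IV. Validity of the assumption

### A. Two-sided constraints

Suppose that the constraints read
$$-d^-\le G_0z-E_0x\le d^+,\qquad G_0\in\mathbb R^{m\times l}, \tag{7}$$
so that $G=(G_0;-G_0)$ and $q=2m$. We delete zero rows of $G_0$, since their multipliers remain zero for $x\in\mathcal F$. Set $K:=G_0H^{-1}G_0^\top$ and $w:=(d^++d^-)/2$. Feasibility implies $w\ge0$. For $\mu=(\mu^+;\mu^-)$, we have
$$M=\begin{pmatrix}K&-K\\-K&K\end{pmatrix},\qquad -g(\mu)=\begin{pmatrix}r(\mu)-w\\-r(\mu)-w\end{pmatrix},$$
where $r(\mu):=r^0-K(\mu^+-\mu^-)$ and $r^0:=G_0z(0)-E_0x-(d^+-d^-)/2$.

The following condition does not involve $x$.

**Assumption 2.** *The constraints have the form (7). The positive eigenvalues $\kappa_1>\dots>\kappa_\rho$ of $K$ are simple, their eigenvectors $v_j$ have no zero entries, and $v_j^\top(w\circ\operatorname{sign}v_k)\ne0$ for all $j,k$.*

**Lemma 5.** *For every $G_0$ without zero rows, Assumption 2 holds for almost all $(H,d^+,d^-)$.*

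*Proof.* The first two spectral conditions say that $K\mathbf 1_{\{i\}},\dots,K^\rho\mathbf 1_{\{i\}}$ are linearly independent for each $i$. The corresponding Gram determinants are polynomials in $H^{-1}$.

These polynomials are nonzero. Indeed, every positive semidefinite matrix whose range is $\operatorname{range}G_0$ arises as $K$ for some $H$, and a generic orthonormal basis of that range has no zero entries. Given a suitable $H$, the last condition excludes finitely many hyperplanes of vectors $w$. ∎

We first show that $\mathcal A_i$ contains $[v]$ for an eigenvector $v$ of $K$ and a small $i$. Consider two operations on a nonzero $u\in\operatorname{range}K$.

- A *power step* replaces $u$ by $Ku$.
- A *deflation* replaces $u$ by $(K-\lambda I)u$, where $\lambda$ is the largest eigenvalue whose eigenspace is not orthogonal to $u$. It is *allowed* if
$$|Ku-\lambda u|\le\lambda|u|. \tag{8}$$

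The next proof counts sign changes, in the manner of the Budan–Fourier rule and the variation-diminishing property [12].

**Lemma 6.** *Every nonzero $u\in\operatorname{range}K$ can be turned into an eigenvector by at most $q(l-1)^2+4(l-1)$ operations, where each deflation is allowed and is followed by a power step.*

*Proof.* Let $\lambda_1>\dots>\lambda_e>0$ be the eigenvalues present in $u$. Then $e\le l$, and we may assume $e\ge2$. After $k-1$ deflations, associate with each row $i$ the numbers
$$a_j:=\Big(\prod_{k\le t<j}(K-\lambda_tI)\,u\Big)_i\quad(k\le j\le e),\qquad a_{e+1}:=0.$$
A power step replaces each $a_j$ by $\lambda_ja_j+a_{j+1}$. A deflation deletes $a_k$, and it is allowed exactly when $|a_{k+1}|\le\lambda_k|a_k|$ in every row. After $e-1$ deflations, $u$ is an eigenvector.

We prove the bound for arbitrary initial arrays of numbers $a_j$. The arrays for which a given sequence of operations is allowed form a closed set, and there are finitely many sequences of bounded length. It therefore suffices to treat a dense set of arrays. Since power steps are invertible linear maps, we may assume that no $a_j$ with $j\le e$ ever vanishes.

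Proceed in rounds. In each round, deflate if this is allowed, and then take a power step. Call a round *idle* if it has no deflation.

Fix a row, and let $V\le e-1$ be the number of sign changes in $(a_k,\dots,a_e)$. Deletion cannot increase $V$. In a power step, the new $a_j$ has the sign of the old $a_{f(j)}$, for some $f(j)\in\{j,j+1\}$ with $f(e)=e$. As $f$ is nondecreasing, $V$ cannot increase here either. It stays the same only if the image of $f$ meets every maximal run of equal signs.

Call a round *quiet* for the row if $V$ is unchanged. At most $e-1$ rounds are not quiet. In a quiet round, the leading run of equal signs keeps its sign and gains no new index.

Set $t_j:=a_{j+1}/(\lambda_ja_j)$. We claim that, if the last $N$ rounds were quiet and $j,j+1$ belong to the leading run, then
$$\frac{t_j}{1+t_j}\le\frac{e-j}{N+1}. \tag{9}$$
We use induction on $N$. Since $t_j>0$, the claim is trivial for $N<e-j$. Otherwise, let primes denote values one round earlier. Then $j$ and $j+1$ belonged to the leading run, and
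$$t_j=\frac{\lambda_{j+1}}{\lambda_j}\,(1+t'_{j+1})\,\frac{t'_j}{1+t'_j}.$$
The last factor is at most $(e-j)/N$ by induction. Moreover, either $t'_{j+1}\le0$, or the induction hypothesis applies to $t'_{j+1}$. In both cases, $1+t'_{j+1}\le N/(N-e+j+1)$. Thus $t_j\le(e-j)/(N-e+j+1)$, which is equivalent to (9).

A round is idle only if some row has $|t_k|>1$ at its start. If $t_k<-1$, the power step changes the sign of $a_k$, so the round is not quiet for this row. If $t_k>1$, then (9) shows that fewer than $2e-3$ consecutive quiet rounds precede it.

Consequently, apart from the first $2e-3$ rounds, each idle round is a non-quiet round of some row or one of the $2e-3$ rounds after it. There are at most
$$2e-3+m(e-1)(2e-2)$$
idle rounds. The other $e-1$ rounds take two operations each. Since $q=2m$, the bound follows. ∎

**Lemma 7.** *Let (7) hold, $x\in\mathcal F$, and $c\not\ge0$. Then $[v]\in\mathcal A_i$ for an eigenvector $v$ of $K$ with positive eigenvalue and some $i\le q(l-1)^2+4l-2$.*

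*Proof.* Since $w\ge0$, we have $(-c)_+=[y]$ for some $y$. Note that $M[y]=(Ky;-Ky)$. By Lemma 1, $[-Ky]\in\mathcal A_2$ and $Ky\ne0$. We show that each operation of Lemma 6 costs one iteration, up to a sign and a positive factor.

If $[u]\in\mathcal A_k$, then $[-Ku]\in\mathcal A_{k+1}$ by Lemma 1(b). This realizes a power step.

If (8) holds, each $(Ku)_i$ lies between $0$ and $2\lambda u_i$. Therefore
$$p:=[u]-\tfrac1{2\lambda}(Ku;-Ku)$$
is nonnegative, and it lies in $\mathcal A_{k+1}$ by Lemma 1(b). Its two halves differ by $u-Ku/\lambda$. Hence $(-Mp)_+=[K(K-\lambda I)u/\lambda]\in\mathcal A_{k+2}$. This realizes a deflation followed by a power step.

Both operations commute with $u\mapsto-u$, so Lemma 6 completes the proof. ∎

An eigenvector meets the positivity condition in (5), but it lacks components along the other eigenvectors. The widths $w$ restore these components.

**Lemma 8.** *Let Assumption 2 hold, and let $[v]\in\mathcal A_i$ for an eigenvector $v$ of $K$ with positive eigenvalue. Then $\mathcal A_{i+4}$ contains a $\rho$-steerable vector.*

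*Proof.* Let $\mathcal U$ be the open cone of vectors $u$ with
$$\Big|\prod_{t\le j}(I-K/\kappa_t)\,u\Big|<|u|\qquad\text{for } j=1,\dots,\rho.$$
Each product multiplies $v$ by a number in $[0,1)$, and $v$ has no zero entries. Hence $\pm v\in\mathcal U$.

Define $u(\mu)$ by $(-g(\mu))_+=[u(\mu)]$. Then $|u(\mu)-r(\mu)|\le w$, so $\mu/R\to[y]$ with $R\to\infty$ implies $u(\mu)/R\to-Ky$. If $u(\mu)$ has no zero entries, then
$$u(\mu)=r(\mu)-w\circ\operatorname{sign}u(\mu),$$
and $g(\mu)$ is negative on the support of $[u(\mu)]$ and positive elsewhere.

Choose $\mu^i$ with $\mu^i/R$ close to $[v]$ and $R$ large. Take three steps of sizes $\beta_1,\beta_2,\beta_3$, each sufficiently large given the earlier choices, and write $u^t:=u(\mu^{i+t})$. As $\beta_t\to\infty$, we have $u^t/\beta_t\to-Ku^{t-1}$. We can thus make the direction of $u^t$ as close as we like to that of $(-1)^{t+1}v$, for $t=0,\dots,3$. In particular, $u^t\in\mathcal U$ and $\operatorname{sign}u^t=(-1)^{t+1}\operatorname{sign}v$.

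For large $\beta_1$, the iterate $\mu^{i+1}$ has the same support as $[u^0]$. Because the signs alternate, each of the next two steps erases the previous support. This gives exactly $\mu^{i+2}=\beta_2[u^1]$ and $\mu^{i+3}=\beta_3[u^2]$. With $b:=w\circ\operatorname{sign}v$, we obtain
$$u^2=r^0+b-\beta_2Ku^1,\qquad u^3=r^0-b-\beta_3Ku^2.$$

Fix $j$. If $v_j^\top u^2\ne0$, then $v_j^\top u^3\ne0$ for large $\beta_3$. For large $\beta_2$, the case $v_j^\top u^2=0$ occurs only if $v_j^\top u^1=0$ and $v_j^\top r^0=-v_j^\top b$. In that case, $v_j^\top u^3=-2v_j^\top b\ne0$ by Assumption 2. So $v_j^\top u^3\ne0$ for all $j$.

By Lemma 1(a), $p:=[u^3]\in\mathcal A_{i+4}$. The positive eigenvalues of $M$ are the simple eigenvalues $2\kappa_j$, with eigenvectors $(v_j;-v_j)$. These have inner products $v_j^\top u^3\neq0$ with $p$. Finally, with $y^j:=\prod_{t\le j}(I-K/\kappa_t)u^3$,
$$\prod_{t\le j}\Big(I-\frac{M}{2\kappa_t}\Big)p=\tfrac12\big(|u^3|+y^j;\ |u^3|-y^j\big)>0,$$
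because $u^3\in\mathcal U$. Lemma 2 applies. ∎

This gives our first main result.

**Theorem 9.** *Let Assumption 2 hold. For every $x\in\mathcal F$, there is a schedule of at most*
$$q(l-1)^2+5l+3$$
*positive step sizes with which (2), started at $\mu^0=0$, ends at an exact dual optimizer.*

*Proof.* The case $c\ge0$ is trivial. Otherwise, Lemmas 7 and 8 establish Assumption 1 with $i\le q(l-1)^2+4l+2$ and $k=\rho\le l$. Apply Theorem 4. ∎

### B. Arbitrary constraints

For general $G$, we append constraints whose multipliers do the steering. Their normals form a slightly perturbed regular simplex.

**Lemma 10.** *There is a matrix $P\in\mathbb R^{(l+1)\times l}$ of rank $l$ such that $(Ph)_+$ is $(l+1)$-steerable for $PP^\top$, for every unit vector $h$.*

*Proof.* Choose an orthonormal basis $v_1,\dots,v_l$ of $\mathbf 1^\perp\subset\mathbb R^{l+1}$ such that $v_j^\top\mathbf 1_{\mathcal T}\ne0$ for every $j$ and every nonempty proper index set $\mathcal T$. A generic basis has this property. Let $P$ have the columns $\sqrt{\lambda_j}\,v_j$, and write
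$$p:=(Ph)_+,\qquad p':=(p-aPP^\top p)_+.$$

First let all $\lambda_j=1$. Since $Ph$ is nonzero and its entries sum to zero, $p$ is not constant. Let $\bar p>0$ be its mean, let $p_{\max}>\bar p$ be its largest entry, and let $\mathcal T$ index the largest entries. Set $a_1:=p_{\max}/(p_{\max}-\bar p)>1$. For $a$ slightly larger than $a_1$, the projection acts exactly on $\mathcal T$, so
$$p'=a\bar p\,\mathbf 1-(a-1)p+(a-a_1)(p_{\max}-\bar p)\mathbf 1_{\mathcal T}.$$
On this interval, $v_j^\top p'$ agrees with an affine function of $a$ that is nonzero at $a=1$. We can therefore choose $a$ with $v_j^\top p'\ne0$ for all $j$.

For fixed $a$, this property is open in $(h,\lambda_1,\dots,\lambda_l)$. By compactness of the unit sphere, we can fix $\lambda_1>\dots>\lambda_l$ so close to $1$ that a suitable $a$ exists for every $h$ and that $\lambda_1/\lambda_l-1<1/(l+1)$.

It remains to check the positivity in (5) for $p'$. Its mean $\bar p'$ is positive, and its component in $\mathbf 1^\perp$ has Euclidean norm at most $\|p'\|_1=(l+1)\bar p'$. Each factor $I-PP^\top/\lambda_t$ fixes $\mathbf 1$ and has norm less than $1/(l+1)$ on $\mathbf 1^\perp$. So each product in (5) differs from $\bar p'\mathbf 1$ by less than $\bar p'$ in every entry. By Lemma 2, $p'$ is $l$-steerable, and hence $p$ is $(l+1)$-steerable. ∎

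**Theorem 11.** *Consider any mpQP (1) and any set $\mathcal X\subseteq\mathcal F$ on which $z^*$ is bounded. There are $l+1$ linear constraints, independent of $x$ and strictly satisfied by $z^*(x)$ for all $x\in\mathcal X$, with the following property. For every $x\in\mathcal X$, the iteration (2) for the augmented problem, started at zero, ends at an exact dual optimizer after at most $l+4$ suitable positive steps. This optimizer consists of a dual optimizer of (1), followed by zeros.*

The boundedness condition holds, for example, if $\mathcal X$ is bounded or if $z$ consists of bounded MPC inputs.

*Proof.* The substitution $z\mapsto H^{1/2}z$ leaves (2) unchanged, so assume $H=I$. Take $P$ from Lemma 10, and choose $\beta$ with $Pz^*(x)<\beta\mathbf 1$ on $\mathcal X$. Append the constraints
$$\Lambda Pz\le\Lambda\beta\mathbf 1,$$
where $\Lambda>0$ is fixed below. They do not change $z^*(x)$, and their optimal multipliers vanish. The new constraint matrix $\hat G:=(G;\Lambda P)$ has rank $l$. We apply Section III to the augmented problem, whose dual Hessian is $\hat M:=\hat G\hat G^\top$.

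Write the multipliers as $(\mu;\pi/\Lambda)$, set $\sigma:=\Lambda^{-2}$, and write step sizes as $\sigma a$. The homogeneous iteration becomes
$$\mu\mapsto(\mu+\sigma aGz)_+,\qquad \pi\mapsto(\pi+aPz)_+,\qquad z:=-G^\top\mu-P^\top\pi. \tag{10}$$

Suppose that zero is not already optimal. By Lemma 1(b) and (c), $\mathcal A_2$ contains $(\hat Gh)_+$ for some unit vector $h$. After multiplication by $\sigma$, this vector corresponds to
$$\mu=\sigma(Gh)_+,\qquad \pi=(Ph)_+. \tag{11}$$
We choose $\sigma$ such that (11) is $(l+1)$-steerable for every unit $h$.

The formulas (10) and (11) also make sense for $\sigma=0$. Then $\mu$ stays zero, and $\pi$ follows the homogeneous iteration for $PP^\top$. For each unit $h_0$, Lemma 10 provides a cube $\mathcal B$, a matrix $L$ with $LP$ invertible, and a family of $(l+1)$-step schedules such that the final $z$ satisfies
$$\|-LPz(\theta)-\theta\|_\infty<\epsilon\quad\text{on }\mathcal B. \tag{12}$$
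By continuity and compactness of $\mathcal B$, the same data satisfy (12) for all $(h,\sigma)$ near $(h_0,0)$. Finitely many such neighborhoods cover the unit sphere. Hence one $\sigma>0$ works for all $h$, and it does not depend on $x$.

Set $\hat L:=(0\ \ L/\Lambda)$. Then $\hat L\hat G=LP$, so $\hat L$ is injective on $\operatorname{range}\hat M=\operatorname{range}\hat G$. Since $\hat M(\mu;\pi/\Lambda)=-\hat Gz$, inequality (12) is exactly (4) for $\hat M$ and $\hat L$. Assumption 1 holds with $i=2$ and $k=l+1$, and Theorem 4 completes the proof. ∎

## V. Consequences for learning step sizes

The networks in [1] rely on step sizes that are piecewise constant in $x$. This structure can be retained at bounded depth. Let $\bar k$ be the bound in Theorem 9 or Theorem 11. In the latter case, we consider the augmented problem and $x\in\mathcal X$.

**Corollary 12.** *Every $\bar x\in\operatorname{int}(\mathcal R_{\mathcal S})$ has a neighborhood on which a single schedule of length $\bar k+1+|\mathcal S|$ is exact. Hence, on every compact subset of $\bigcup_{\mathcal S}\operatorname{int}(\mathcal R_{\mathcal S})$, exactness is achieved by $\bar k+l+1$ step sizes that are constant on the cells of a finite partition into boxes.*

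*Proof.* Take an exact $\bar k$-step schedule for $\bar x$. Append $\alpha_{\rm std}$ and then, as in [1], the reciprocal eigenvalues of $M_{\mathcal S,\mathcal S}$.

At $\bar x$, all appended steps start from $\hat\mu(\bar x)$. The argument of $(\cdot)_+$ in (2) is then strictly positive on $\mathcal S$ and strictly negative elsewhere. By continuity, these signs persist for $x$ near $\bar x$.

The first appended step therefore sets $\mu_{\mathcal S^c}=0$. The remaining steps keep it zero and multiply $\mu_{\mathcal S}-\hat\mu_{\mathcal S}(x)$ by $\prod_j(I-M_{\mathcal S,\mathcal S}/\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $M_{\mathcal S,\mathcal S}$. This product vanishes by the Cayley–Hamilton theorem. The second claim follows from a finite cover by open boxes. ∎

Thus, in both settings, the unbounded warm-up of [1, Thm. 10] can be replaced by $\bar k+1$ steps. In Theorem 9, some growth with $l$ is unavoidable.

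**Proposition 13.** *For every $l$, there is a problem satisfying Assumption 2, with $q=2l$, for which every exact schedule has at least $l$ steps.*

*Proof.* Take $F=0$, $E_0=0$, $G_0=I$, $d^+=-\mathbf 1_{\{1\}}$, and $d^->\mathbf 1$. Let $K=H^{-1}$ be tridiagonal, with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2+t)$, where $t>0$. Then $K^{-1}>0$ entrywise, and the dual optimizer is $(K^{-1}\mathbf 1_{\{1\}};0)$.

For $j\ge2$, the $j$-th pair of multipliers cannot leave zero before a neighboring pair has done so. The last pair is therefore zero during the first $l-1$ iterations.

It remains to meet Assumption 2. The eigenvalues of $K$ are simple, and its eigenvectors have nonzero first and last entries. So the eigenvalues increase strictly with $t$. A zero in position $j$ would make the corresponding eigenvalue an eigenvalue of the leading block of order $j-1$, which does not depend on $t$. All but finitely many $t$ therefore give eigenvectors without zero entries. A generic $d^-$ gives the last condition. ∎

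### A. Case study: Two nearly coincident bounds

For $x\in(0,1)$, consider
$$\min_z\ \tfrac12z^2\quad\text{s.t.}\quad-3\le z\le-1,\quad-5\le z-x\le-1.$$
Here $K=\mathbf 1\mathbf 1^\top$ and $w=(1;2)$, so Assumption 2 holds. Let $\mu_1,\mu_2$ be the multipliers of the upper bounds. The unique dual optimizer is $(1;0;0;0)$, and $x\in\operatorname{int}(\mathcal R_{\{1\}})$. The updates are
$$\mu_1\mapsto\big(\mu_1+\alpha(z+1)\big)_+,\qquad\mu_2\mapsto\big(\mu_2+\alpha(z+1-x)\big)_+.$$
Since $(\cdot)_+$ is nonexpansive, each step increases $|\mu_1-\mu_2|$ by at most $\alpha x$. Every exact schedule thus satisfies
$$\sum_i\alpha_i\ge1/x. \tag{13}$$

The schedule of [1] uses $\alpha_{\rm std}=1/4$ and one final step of size $1$. By (13), it needs $i^*\ge4/x-4$. In contrast, two steps suffice for every $x$. The step $\alpha_0=1/2$ gives $\mu^1=(\frac12;\frac{1-x}2;0;0)$ and $z=-1+x/2$. The step $\alpha_1=1/x$ then gives $\mu^2=(1;0;0;0)$.

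Inequality (13) also shows that no finite family of schedules, of any lengths, is exact on all of $(0,1)$. The argument is unchanged if inactive constraints are appended. Compactness is therefore needed in Corollary 12, and the step sizes in Theorems 9 and 11 cannot be bounded uniformly in $x$.

## VI. Conclusion and summary

DPGD with positive scalar step sizes can solve mpQPs exactly at a depth fixed by the dimensions, including at degenerate parameters. The depth is $O(ql^2)$ for generic two-sided constraints, and it is $l+4$ for arbitrary constraints after an inactive simplex has been appended. Piecewise constant step sizes achieve a similar depth on compact subsets of the interiors of the critical regions, while exactness everywhere may require unbounded steps. It remains open whether a bound in terms of the dimensions holds for every unmodified mpQP, and where the optimal depth for two-sided constraints lies between $l$ and $O(ql^2)$.
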